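\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\x}{\vv x}\newcommand{\y}{\vv y}\newcommand{\z}{\vv z}
\newcommand{\f}{\vv f}\newcommand{\g}{\vv g}\newcommand{\s}{\vv s}
\newcommand{\w}{\vv w}\newcommand{\p}{\vv p}\newcommand{\rr}{\vv r}
\newcommand{\cc}{\vv c}\newcommand{\dd}{\vv d}
\newcommand{\F}{\vv F}\newcommand{\LL}{\vv L}
\newcommand{\one}{\vv 1}\newcommand{\zero}{\vv 0}
\newcommand{\la}{\boldsymbol\lambda}\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bze}{\boldsymbol\zeta}

\title{Big-$M$ Formulations of Bilevel Linear Programs under Noise:\\ Correctness without Verification}
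\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bilevel linear programs} (BLPs) are commonly solved by using \emph{big}-$M$ bounds to turn the follower's optimality conditions into a mixed-integer linear program. The bounds known to be safe in general are exponentially large, and checking smaller ones is $\mathrm{coNP}$-hard even after that program has been solved. We show that, if the data carry a small amount of Gaussian noise, much smaller bounds can be fixed in advance and are correct with high probability. For BLPs without coupling constraints, a polynomial big-$M$ preserves the exact optimum whenever the number $q$ of continuous leader variables is fixed, regardless of the numbers of integer leader variables and of follower variables. For arbitrary $q$, the degree of the polynomial is $q^{o(1)}$, and a fixed degree suffices to approximate the optimal solution. For continuous BLPs with coupling constraints, the formulation answers any given threshold query correctly except with probability $\tilde O(1/M)$, a rate that is optimal up to logarithms. In contrast, bounds that are valid for all leader decisions remain exponential under the same noise.
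\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{bilevel optimization}, a \emph{leader} commits to a decision, and a \emph{follower} reacts by solving a problem that depends on this decision; see the survey \cite{Kleinert2021}. We consider optimistic \emph{bilevel linear programs} (BLPs) in which $q$ of the $n_l$ leader variables are continuous and the others are integer:
\begin{subequations}\label{BLP}
\begin{align}
[\textbf{BLP}]:\quad \min_{\x,\y}\;& \vv a^\top\x+\dd^\top\y\\
\text{s.t. }& \vv H\x+\vv G\y\le\vv h,\quad \x\in\mathbb Z^{n_l-q}\times\mathbb R^q,\label{leader}\\
&\y\in\argmin_{\y'\in\mathbb R^{n_f}}\big\{\g^\top\y':\ \LL\x+\F\y'\le\f\big\}.
\end{align}
\end{subequations}
The follower has $m$ constraints. We write $\z=(\x,\y)$, $\cc=(\vv a,\dd)$, $n=n_l+n_f$ and $\s(\z)=\f-\LL\x-\F\y$. The problem has no \emph{coupling constraints} if $\vv G=\zero$.

Let $P=\{\la\ge\zero:\F^\top\la+\g=\zero\}$ be the follower's dual polyhedron. A \emph{multiplier} of a point $\z$ with $\s(\z)\ge\zero$ is a vector $\la\in P$ with $\la^\top\s(\z)=0$. By the Karush--Kuhn--Tucker (KKT) conditions, $\y$ is an optimal response to $\x$ exactly when $\z$ has a multiplier. This leads to the classical mixed-integer linear programming (MILP) formulation \cite{Fortuny1981}:
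\begin{equation}\label{MILP}
\min_{\z,\la,\vv u}\Big\{\cc^\top\z:\ \text{\eqref{leader}},\ \ \la\in P,\ \ \la\le M^d\vv u,\ \ \zero\le\s(\z)\le M^p(\one-\vv u),\ \ \vv u\in\{0,1\}^m\Big\}.
\end{equation}
All its solutions are bilevel feasible, but the bounds $M^p$ and $M^d$ may remove the optimum. As in \cite{Ketkov2026}, we call $(M^p,M^d)$ \emph{bilevel correct} if no bilevel-optimal solution is removed.

The known results on choosing these bounds are discouraging. Pineda and Morales \cite{Pineda2019} show that tuning them by trial and error can fail. Kleinert et al.\ \cite{Kleinert2020} prove that it is hard to check whether $M^d$ bounds all vertices of $P$, or an optimal dual solution for every leader decision. Buchheim \cite{Buchheim2023} computes safe bounds in polynomial time, but their values are exponential. Most recently, Ketkov and Prokopyev \cite{Ketkov2026} prove that verifying bilevel correctness, and even approximate optimality of the computed solution, remains $\mathrm{coNP}$-hard after \eqref{MILP} has been solved. They conclude that a guarantee has to come from bounds with an independent justification. Branching directly on complementarity \cite{Kleinert2023} avoids the choice, but does not tell us how large the multipliers at the optimum are.

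We look for such a justification in the framework of \emph{smoothed analysis} \cite{Spielman2004}, where an arbitrary instance is perturbed by small Gaussian noise. We ask two questions:
\begin{itemize}
\item[\textbf{Q1}.] Is there a moderate big-$M$, fixed in advance, that is bilevel correct for most perturbations of every instance?
\item[\textbf{Q2}.] If so, does it also satisfy the global conditions of \cite{Kleinert2020}, so that the follower's problem is well conditioned for every leader decision?
\end{itemize}

Let $K$ bound the dimensions, the magnitude of the data, the inverse noise level and the inverse failure probability. Our results are as follows.
\begin{itemize}
\item Our main result answers \textbf{Q1} for BLPs without coupling constraints. The choice
\[
M^p=M^d=K^{\gamma(q)},\qquad \gamma(q)=\exp\Big(O\big(\sqrt{\log(q+2)}\big)\Big),
\]
is bilevel correct with probability at least $1-1/K$ (Theorem~\ref{thm:exact}). This value is polynomial for every fixed $q$, and it has only $q^{o(1)}\log K$ digits as $q$ grows.
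\item For every $q$, the value $K^{O(1)}$ yields a bilevel-feasible solution within distance $1/K$ of the optimum (Theorem~\ref{thm:approx}). A polynomial value is also correct for the strong duality-based formulation with binary leader variables (Corollary~\ref{cor:integer}).
\item For continuous BLPs with arbitrary coupling constraints, noise in the follower's constraints alone suffices for a weaker guarantee. Formulation \eqref{MILP} decides whether the optimal value is below a given threshold, except with probability $\tilde O(1/M^d)$ (Theorem~\ref{thm:coupling}).
\item The answer to \textbf{Q2} is negative. Both conditions of \cite{Kleinert2020} can require $M^d\ge e^{\Omega(m)}$ under the same noise (Theorem~\ref{thm:global}).
\end{itemize}
Thus, the difference between preserving the optimum and preserving all responses of the follower is the difference between small and exponential bounds. We are not aware of earlier subexponential bounds for general BLPs in a random model.

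For a single linear program, smoothed bounds on condition numbers and slacks are known \cite{Blum2002,Dunagan2011,Spielman2003}. They do not apply directly here. The leader selects the follower's program after seeing the noise, and by Theorem~\ref{thm:global} some of the available programs are extremely ill conditioned. The task is to show that the leader gains nothing by selecting them. Genericity results for bilevel problems \cite{Jiang2026,Still2002} give no quantitative bounds of this kind, and the error bounds in \cite{Beck2023} involve constants that can be exponential.

Our proofs borrow several ideas. Adding a small multiple of the leader's objective to that of the follower is Molodtsov's method; see \cite{Loridan1996}. Random costs isolate the optimum as in \cite{Beier2006,Mulmuley1987}. Deleting inactive constraints to gain independence is standard in smoothed analysis; see, e.g., \cite{Spielman2003}. We combine these tools with a tilting of the follower's constraints (Lemma~\ref{lem:tilt}) and an induction over noise scales (Lemma~\ref{lem:refine}).

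Section~\ref{sec:kkt} proves the main result, and Section~\ref{sec:sd} applies it to the strong duality-based formulation. Section~\ref{sec:coupling} treats coupling constraints, Section~\ref{sec:global} answers \textbf{Q2}, and Section~\ref{sec:conclusion} states what remains open.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector and $\vv e_j$ for the unit vectors. Row $i$ is \emph{active} at $\z$ if $s_i(\z)=0$. A minimum over the empty set is $+\infty$. All events below are semialgebraic, and hence measurable. We use two standard facts about a vector of independent Gaussians with standard deviations at least $\varsigma$:
\begin{itemize}
\item[(G1)] each coordinate has density at most $1/(2\varsigma)$;
\item[(G2)] shifting the vector by $\vv v$ changes the probability of any event by at most $\|\vv v\|_2/(2\varsigma)$.
\end{itemize}

\section{KKT-based formulation}\label{sec:kkt}

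In Sections~\ref{sec:kkt} and~\ref{sec:sd}, we make the following assumptions, where $R\ge1$ and $0<\sigma\le1$.
\begin{itemize}
\item[\textbf{A1.}] $\vv G=\zero$, the set $X=\{\x\in\mathbb Z^{n_l-q}\times\mathbb R^q:\vv H\x\le\vv h\}$ lies in $[-R,R]^{n_l}$, and the entries of $\LL$ lie in $[-R,R]$.
\item[\textbf{A2.}] The entries of $\F,\f,\g,\cc$ are independent Gaussians with standard deviation $\sigma$ and arbitrary means in $[-R,R]$.
\end{itemize}
The leader's constraints are not perturbed, and the follower's problem need not be feasible or bounded. Throughout, $K$ denotes any real number with
\[
K\ge\max\{m+1,\ n,\ R,\ 1/\sigma,\ 100\}.
\]
Except with probability $8K^2e^{-K^2/2}\le K^{-100}$, all random entries are at most $2K$ in absolute value. In that case $\|\f-\LL\x\|_\infty\le K^4$ for all $\x\in X$. We make no attempt to optimize the powers of $K$.

\subsection{Valid bounds for primal slacks}

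We begin with a version of a known estimate \cite{Blum2002,Dunagan2011}.

\begin{lemma}\label{lem:alt}
Let $\vv A$ have $n_f$ columns, at most $K$ rows, and independent Gaussian entries with standard deviation $\sigma$. With probability at least $1-K^{-2}$, either
\begin{itemize}
\item[(i)] $\vv A\w\le-\one$ for some $\w$ with $\|\w\|_1\le K^5$, or
\item[(ii)] $\vv A\w\le\one$ implies $\|\w\|_\infty\le K^5$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varepsilon=K^{-5}$ and $E=[-\varepsilon,\varepsilon]^{n_f}$. Let $-\vv v$ be the average of the rows, and write their convex hull as $D-\vv v$. Then $\vv v$ is independent of $D$, and its entries are independent Gaussians with standard deviation at least $\sigma/\sqrt K$. If $\vv v\notin D+E$, separation gives (i). If $\vv v+E\subseteq D$, the convex hull of the rows contains $E$, which gives (ii).

The cube $E$ is a sum of $n_f$ segments parallel to the axes. Adding such a segment to a convex set, or eroding the set by it, changes each parallel line in a set of length at most $2\varepsilon$. By (G1), the remaining values of $\vv v$ have probability at most $2n_f\varepsilon\sqrt K/\sigma\le K^{-2}$.
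\end{proof}

Let $\mathcal U$ be the event that $\F\w\le\zero$ only for $\w=\zero$. On $\mathcal U$, the follower's feasible sets are bounded. For $\vv A=\F$, alternative (i) excludes $\mathcal U$ and alternative (ii) implies it.

\begin{lemma}\label{lem:primal}
With probability at least $1-3K^{-2}$, the following hold. The bilevel-feasible set is bounded, and $\|\s(\z)\|_\infty\le K^{20}$ on it. Moreover, if $\mathcal U$ fails, then $\|\la\|_1\le K^{20}$ for all $\la\in P$.
\end{lemma}
\begin{proof}
Assume that all entries are at most $2K$ in absolute value. Assume also that the conclusion of Lemma~\ref{lem:alt} holds for $\F$ and for $\F$ extended by the row $\g^\top$. If $\F$ satisfies (ii), every feasible response has $\|\y\|_\infty\le K^9$.

Otherwise, take $\w$ as in (i). Every $\la\in P$ satisfies $\|\la\|_1\le-\la^\top\F\w=\g^\top\w\le2K^6$. Since $K^4\w$ is feasible for every $\x\in X$, an optimal response has $\g^\top\y\le2K^{10}$. If such a response exists, the extended matrix cannot satisfy (i), as this would give an improving ray. It therefore satisfies (ii), and $\|\y\|_\infty\le2K^{15}$. In both cases, the slacks are at most $K^4+4K^{17}\le K^{20}$.
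\end{proof}

It remains to bound the multipliers on the event
\[
\Omega=\mathcal U\cap\{[\textbf{BLP}]\text{ is feasible}\}.
\]
On $\Omega$, the bilevel-feasible set $S$ is a finite union of polytopes and does not depend on $\cc$. Hence, almost surely on $\Omega$, there is a unique optimal solution, which we denote by $\z^*$.

\subsection{Approximate optimality}

The first step replaces an optimal response by a nearly optimal one that has slack in every constraint. The leader's decision is allowed to change, but the new point stays in any prescribed set $Z$. No convexity of $Z$ is needed.

\begin{lemma}\label{lem:tilt}
Fix $\g$, a semialgebraic set $Z\subseteq\mathbb R^n$ and numbers $\rho>0$, $0<\eta\le\Gamma$, such that $\|\g\|_2\le\Gamma$ and $|\g^\top\y|\le\Gamma$ on $Z$. Let the entries of $\F$ and $\f$ be independent Gaussians with standard deviations at least $\sigma/2$. Call $(\x,\y)$ \emph{robust} if
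\begin{equation}\label{robust}
\s(\x,\y)\ge\rho\one,\qquad\text{and}\qquad \g^\top\y'\ge\g^\top\y-3\eta\ \text{ whenever }\ \s(\x,\y')\ge-\rho\one.
\end{equation}
The probability that $Z$ contains a point $(\x,\y)$ with $\y$ an optimal response to $\x$, but no robust point, is at most $16\sqrt m\,\Gamma^2\rho/(\sigma\eta^2)$.
\end{lemma}
\begin{proof}
For $\varphi\in\mathbb R$, let $E_\varphi$ be the event that some $(\x,\y)\in Z$ satisfies
\[
\s(\x,\y)\ge\zero,\qquad \varphi+\eta\le\g^\top\y\le\varphi+2\eta,\qquad \{\y':\s(\x,\y')\ge\zero,\ \g^\top\y'\le\varphi\}=\emptyset.
\]
If $Z$ contains a point with an optimal response, then $E_\varphi$ holds for some multiple $\varphi$ of $\eta$ in $[-\Gamma-2\eta,\Gamma-\eta]$. There are at most $4\Gamma/\eta$ such values, and $|\varphi|\le3\Gamma$ for each of them.

Put $t=\rho/\eta$. Define $E'_\varphi$ in the same way, with $\s$ replaced by the tilted slack
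\[
\s^\varphi(\x,\y)=\s(\x,\y)-t(\g^\top\y-\varphi)\one.
\]
This amounts to shifting $(\F,\f)$ by $t(\one\g^\top,\varphi\one)$. By (G2), the probabilities of $E_\varphi$ and $E'_\varphi$ differ by at most $4t\sqrt m\,\Gamma/\sigma$.

Let $(\x,\y)$ be a witness of $E'_\varphi$. Then $\s(\x,\y)\ge t\eta\one=\rho\one$. Any $\y'$ with $\g^\top\y'\le\varphi$ and $\s(\x,\y')\ge\zero$ would have $\s^\varphi(\x,\y')\ge\zero$, which is excluded. Thus $E'_\varphi\subseteq E_\varphi$. For the same reason, no $\y'$ has $\g^\top\y'\le\varphi-\eta$ and $\s(\x,\y')\ge-\rho\one$. Hence $(\x,\y)$ is robust. The event in the lemma therefore lies in the union of the sets $E_\varphi\setminus E'_\varphi$, each of which has probability at most $4t\sqrt m\,\Gamma/\sigma$.
\end{proof}

Next, we show that the optimum is insensitive to three changes: bounding the multipliers, removing a small part of the noise in $\f$, and discretizing $X$. Set $C=220$. A \emph{$K$-companion} is a pair $(\f',X')$ such that:
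\begin{itemize}
\item $\f=\f'+\bze$, where $\bze\sim N(\zero,\varepsilon^2\vv I)$ and $\f'\sim N(\mathbb E\f,(\sigma^2-\varepsilon^2)\vv I)$ for some $0\le\varepsilon\le K^{-C}$, and $\bze$, $\f'$, $(\F,\g,\cc)$ are independent;
\item $X'=X$, or $X'$ is a fixed finite subset of $X$ within $\ell_\infty$-distance $K^{-C}$ of every point of $X$.
\end{itemize}
In particular, $(\f,X)$ is a $K$-companion. Given a companion and $M\in[K^C,\infty]$, let $\s'$ be the slack for the right-hand side $\f'$. Let $S'_M$ consist of the bilevel-feasible points for $(\f',X')$ that have a multiplier with $\|\la\|_\infty\le M$. Define
\[
v(\cc)=\min_{\z\in S}\cc^\top\z,\qquad v'(\cc)=\min_{\z\in S'_M}\cc^\top\z.
\]

Let $\mathcal G$ be the event that $\F$ satisfies Lemma~\ref{lem:alt}(ii), the entries of $\F,\f,\f',\g$ are at most $2K$ in absolute value, and $\|\bze\|_\infty\le K^{1-C}$. Then $\Pr(\mathcal U\setminus\mathcal G)\le2K^{-2}$. On $\mathcal G$, all points with $\x\in X$ that are feasible for the follower, under $\f$ or $\f'$, lie in the box $Q=[-K^9,K^9]^n$.

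\begin{lemma}\label{lem:value}
Fix a deterministic vector $\cc$ with $\|\cc\|_\infty\le3K$. Outside an event of probability at most $4K^{-4}$, on $\mathcal G$, the values $v(\cc)$ and $v'(\cc)$ are both infinite or differ by at most $K^{-23}$.
\end{lemma}
\begin{proof}
Put $\Gamma=K^{12}$, $\beta=K^{-43}$, $\eta=K^{-67}$, $\rho=K^{-201}$ and $\hat\g=\g-\beta\dd$. Note that $|\cc^\top\z|\le\Gamma-1$ on $Q$. Let $\hat v$ be the value of $v=v(\cc)$ when $\g$ is replaced by $\hat\g$. We first prove $v'\le v+K^{-23}$, for which we may assume $v<\infty$.

\emph{Step 1: changing the follower's objective.} Condition on any $(\F,\f)$ for which the set $\{\z:\x\in X,\ \s(\z)\ge\zero\}$ is nonempty and contained in $Q$. Let $\y$ and $\hat\y$ be optimal responses to the same $\x$ under $\g$ and $\hat\g$. Adding their optimality inequalities gives $\dd^\top\y\le\dd^\top\hat\y$, and hence $v\le\hat v$. As a function of $\g$, the value $v$ lies in $[-\Gamma,\Gamma]$, and $\hat v$ is a shift of this function. Thus (G2) gives
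\[
\mathbb E(\hat v-v)\le\Gamma\beta\|\dd\|_2/\sigma\le K^{-28}.
\]
By Markov's inequality, $\hat v\le v+K^{-24}$ except with probability $K^{-4}$.

\emph{Step 2: finding a robust point.} Now condition instead on any $\g$ with $\|\g\|_\infty\le2K$. Apply Lemma~\ref{lem:tilt} to $\hat\g$ and the sets $\{\z\in Q:\x\in X,\ \cc^\top\z\le\tau\}$, where $\tau$ ranges over the at most $3K^{36}$ multiples of $K^{-24}$ in $[-\Gamma,\Gamma]$. The total failure probability is at most
\[
3K^{36}\cdot16\,K^{1/2+24-201+1+134}\le K^{-4}.
\]
Otherwise, on $\mathcal G$, there is a point $(\x,\y)\in Q$ with $\x\in X$ that is robust for $\hat\g$ and costs at most $\hat v+K^{-24}$.

\emph{Step 3: restoring an exact response.} Choose $\x'\in X'$ with $\|\x'-\x\|_\infty\le K^{-C}$. On $\mathcal G$, the vectors $\f'-\LL\x'$ and $\f-\LL\x$ differ by at most $\rho/2$ in each entry. Hence $\s'(\x',\y)\ge\frac\rho2\one$. The follower therefore has an optimal response $\y'$ to $\x'$ under $\f'$ and $\g$, with some multiplier $\la$. We have $\g^\top\y'\le\g^\top\y$, while \eqref{robust} gives $\hat\g^\top\y'\ge\hat\g^\top\y-3\eta$. It follows that
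\[
\dd^\top(\y'-\y)\le3\eta/\beta=3K^{-24}.
\]
Furthermore,
\[
\tfrac\rho2\|\la\|_1\le\la^\top\s'(\x',\y)=\la^\top\F(\y'-\y)=\g^\top(\y-\y')\le2\Gamma,
\]
so $\|\la\|_1\le4K^{213}\le M$. Thus $(\x',\y')\in S'_M$, and its cost is at most $v+5K^{-24}+3K^{2-C}\le v+K^{-23}$.

For the reverse inequality, repeat the three steps with $\f$ and $\f'$ exchanged and with $X$ in place of $X'$. This shows that $v$ exceeds the bilevel-optimal value for $(\f',X)$ by at most $K^{-23}$. That value is at most $v'$. Each direction fails with probability at most $2K^{-4}$.
\end{proof}

\begin{lemma}\label{lem:location}
Let $(\f',X')$ be a $K$-companion and $M\in[K^C,\infty]$. Outside an event of probability at most $4K^{-2}$, on $\Omega$, the set $S'_M$ is nonempty, and every minimizer $\z'$ of $\cc^\top\z$ over it satisfies
\[
\|\z'-\z^*\|_\infty\le K^{-4},\qquad \|\s'(\z')-\s(\z^*)\|_\infty\le1/K,\qquad |\cc^\top(\z'-\z^*)|\le1/K.
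\]
In particular, $\z'$ and $\z^*$ have the same integer part.
\end{lemma}
\begin{proof}
Assume that $\mathcal G$ holds and $\|\cc\|_\infty\le2K$, and put $t=K^{-18}$. Conditionally on $\cc$, apply Lemma~\ref{lem:value} to the $2n+1$ vectors $\cc$ and $\cc\pm t\vv e_j$. Except with probability $12K^{-3}$, its conclusion holds for all of them. In particular, $S'_M\ne\emptyset$ on $\Omega$.

Since $v(\cc\pm t\vv e_j)\le v(\cc)\pm tz_j^*$, we have
\begin{equation}\label{interval}
\frac{v(\cc+t\vv e_j)-v(\cc)}t\ \le\ z_j^*\ \le\ \frac{v(\cc)-v(\cc-t\vv e_j)}t.
\end{equation}
Let $\Delta_j$ be the length of this interval. The same inequalities hold for $z'_j$ and $v'$. Therefore, $|z'_j-z^*_j|\le\Delta_j+2K^{-23}/t=\Delta_j+2K^{-5}$.

To bound $\Delta_j$, condition on all data except $c_j$. Since $S\subseteq Q$, the function $v$ is concave in $c_j$ with slopes in $[-K^9,K^9]$. Hence $\int\Delta_j\,dc_j\le2K^9t$, and (G1) gives $\mathbb E\Delta_j\le K^{-8}$. Except with probability $K^{-2}$, we thus have $\Delta_j\le K^{-5}$ for all $j$. This proves the first inequality. The other two follow from the bounds on the entries and on $\bze$. The excluded events have total probability at most $2K^{-2}+K^{-100}+12K^{-3}+K^{-2}\le4K^{-2}$.
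\end{proof}

\begin{theorem}\label{thm:approx}
Assume \textbf{A1} and \textbf{A2}, and let $M^p,M^d\ge K^C$. With probability at least $1-1/K$, the following holds. If \textup{[\textbf{BLP}]} is feasible, then so is \eqref{MILP}, and every optimal solution of \eqref{MILP} is within $1/K$ of a bilevel-optimal solution, both in the $\ell_\infty$-norm and in objective value.
\end{theorem}
\begin{proof}
On the event of Lemma~\ref{lem:primal}, the bound $M^p$ removes no bilevel-feasible point, and neither does $M^d$ if $\mathcal U$ fails. On $\Omega$, apply Lemma~\ref{lem:location} to the companion $(\f,X)$ and $M=M^d$. The failure probability is at most $7K^{-2}\le1/K$.
\end{proof}

\subsection{Bilevel correctness}

To pass from approximate to exact optimality, we show that the inactive constraints at $\z^*$ are not too close to being active. On $\Omega$, let
\[
\nu(r)=\big|\{i\in[m]:0<s_i(\z^*)\le r\}\big|,\qquad\text{and set}\qquad B=C+4.
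\]
A union bound over all active sets would only give exponentially small slacks. Instead, we reveal all but a small part of the noise. By Lemma~\ref{lem:location}, this leaves a short list of candidates for the optimum, and the remaining noise suffices for a union bound over that list. We use this idea first to bound $\nu$ in terms of $q$, and then to decrease the bound repeatedly.

\begin{lemma}\label{lem:start}
Let $k=B(C+1)q$. Then $\Pr\big(\Omega,\ \nu(2/K^B)>k\big)\le9K^{-2}$.
\end{lemma}
\begin{proof}
Put $K_1=K^B$. Let $(\f',X)$ be a $K$-companion with $\varepsilon=K^{-C}$. Partition $[-R,R]^q$ into at most $K_1^{(C+1)q}=K^k$ cubes of side at most $K_1^{-C}$. For each integer part and each cube, select one point of $X$ if there is any. The selected points form a set $X'$ such that $(\f,X')$ is a $K_1$-companion.

Apply Lemma~\ref{lem:location} with $M=\infty$ to both companions, and denote their optimal solutions by $\z'$ and $\z''$, respectively. Except with probability $8K^{-2}$, on $\Omega$, the points $\z',\z'',\z^*$ have the same integer part, and
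\begin{equation}\label{netclose}
\|\s(\z'')-\s(\z^*)\|_\infty\le1/K_1.
\end{equation}

Condition on $\F,\g,\cc,\f'$. This determines $\z'$, and at most $K^k$ points of $X'$ share its integer part. Fix such a point $\x$ and a set $J$ of $k+1$ rows. Almost surely, the follower has at most one optimal response to $\x$. If the rows in $J$ are inactive at this response, then it is also the unique optimal solution of the follower's problem without these rows. That problem does not involve $\bze_J$. By (G1), the slacks in $J$ all lie in $(0,3/K_1]$ with probability at most $(2K^{-4})^{k+1}$. Hence, outside a further event of probability $K^k(2mK^{-4})^{k+1}\le K^{-2}$, at most $k$ slacks of $\z''$ lie in $(0,3/K_1]$.

Almost surely, at most $n_f$ rows are active at $\z''$, because $X'$ is finite and $\f$ has a density. Also, almost surely at least $n_f$ rows are active at $\z^*$, because $\g$ is not in the span of fewer than $n_f$ rows of $\F$. By \eqref{netclose}, at most $n_f+k$ slacks of $\z^*$ are at most $2/K_1$. At least $n_f$ of them are zero, and the result follows.
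\end{proof}

\begin{lemma}\label{lem:refine}
For all integers $k,k'\ge0$,
\[
\Pr\big(\Omega,\ \nu(2/K)\le k,\ \nu(2/K^B)>k'\big)\le4K^{-2}+(m+1)^kK^{-3(k'+1)}.
\]
\end{lemma}
\begin{proof}
Let $(\f',X)$ be a $K$-companion with $\varepsilon=K^{-C}$. Condition on $\F,\g,\cc,\f'$. This determines the optimal solution $\z'$ of the companion, when it exists, and the set $T=\{i:s'_i(\z')\le1/K\}$.

Suppose that $\Omega$ and the conclusion of Lemma~\ref{lem:location} for $M=\infty$ hold, and that $\nu(2/K)\le k$. Then the active set $I^*$ of $\z^*$ is contained in $T$. Every row of $T\setminus I^*$ has slack in $(0,2/K]$ at $\z^*$. Hence $I^*$ is one of the at most $(m+1)^k$ sets obtained by deleting at most $k$ elements from $T$.

Fix such a set $I$ and a set $J$ of $k'+1$ rows disjoint from it. Consider the linear program
\begin{equation}\label{faceLP}
\min_{\z}\big\{\cc^\top\z:\ \vv H\x\le\vv h,\ \ s_i(\z)=0\ (i\in I),\ \ s_i(\z)\ge0\ (i\notin I\cup J)\big\},
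\end{equation}
in which the integer variables are fixed to their values in $\z'$. We claim that, if $I^*=I$, then $\z^*$ is its unique optimal solution. Indeed, every feasible point of \eqref{faceLP} close enough to $\z^*$ satisfies the rows in $J$. Its active set contains $I^*$, so it inherits the multipliers of $\z^*$ and is bilevel feasible. Thus $\z^*$ is a strict local minimizer of \eqref{faceLP}, and the claim follows by convexity.

Problem \eqref{faceLP} does not involve $\bze_J$. By (G1), the probability that it has a unique optimal solution whose slacks in $J$ all lie in $(0,2/K^B]$ is at most $K^{-4(k'+1)}$. A union bound over $I$ and the at most $K^{k'+1}$ sets $J$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Assume \textbf{A1} and \textbf{A2}, and let
\[
M^p,\ M^d\ \ge\ K^{\gamma(q)},\qquad\text{where}\quad \gamma(q)=\exp\big(C_0\sqrt{\log(q+2)}\big).
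\]
Then $(M^p,M^d)$ is bilevel correct with probability at least $1-1/K$. More precisely, with this probability \textup{[\textbf{BLP}]} and \eqref{MILP} are both infeasible or have the same nonempty set of optimal points $\z$.
\end{theorem}
\begin{proof}
For $j\ge1$, define
\[
K_j=K^{B^j},\qquad k_1=B(C+1)q,\qquad k_{j+1}=\lfloor k_j/B^j\rfloor.
\]
Since $k_j\le k_1B^{-j(j-1)/2}$, the first index $\ell$ with $k_\ell=0$ satisfies $\ell=O\big(\sqrt{\log(q+2)}\big)$. We can therefore choose $C_0$ so that $CB^\ell\le\gamma(q)$ for all $q$. Then $M^p,M^d\ge K_\ell^C$.

We have $(m+1)^{k_j}\le K_j^{k_j/B^j}\le K_j^{k_{j+1}+1}$. Hence Lemma~\ref{lem:refine}, with $K_j$ in place of $K$, gives
\[
\Pr\big(\Omega,\ \nu(2/K_j)\le k_j,\ \nu(2/K_{j+1})>k_{j+1}\big)\le5K_j^{-2}.
\]
Together with Lemma~\ref{lem:start}, this yields $\Pr\big(\Omega,\ \nu(2/K_\ell)>0\big)\le10K^{-2}$.

Next, apply Lemma~\ref{lem:location} with $K_\ell$, the companion $(\f,X)$ and $M=M^d$. Except with probability $4K_\ell^{-2}$, on $\Omega$, we obtain a bilevel-feasible point $\tilde\z$ with a multiplier $\la\le M^d\one$ and $\|\s(\tilde\z)-\s(\z^*)\|_\infty\le1/K_\ell$. If $\nu(2/K_\ell)=0$, every row that is active at $\tilde\z$ is also active at $\z^*$. Hence $\la$ is a multiplier of $\z^*$.

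Finally, Lemma~\ref{lem:primal} covers $M^p$ and the case where $\mathcal U$ fails. The total failure probability is at most $14K^{-2}\le1/K$.
\end{proof}

In particular, for these bounds, the a posteriori verification problems of \cite{Ketkov2026} on bilevel optimality and bilevel correctness have the answer ``yes'' with high probability.

\begin{remark}
The noise in $\F$ cannot be omitted. Let the follower maximize $y$ subject to $\alpha y\le x$ and $-1\le y\le1$, and let the leader minimize $y$ over $x\in[-1,1]$. Under small perturbations of $\f,\g,\cc$, the optimum has $y\approx-1$ and needs a multiplier of order $1/\alpha$. Here $\alpha>0$ can be arbitrarily small.\hfill$\square$
\end{remark}

\section{Strong duality-based formulation}\label{sec:sd}

For binary leader variables, the variables $\vv u$ can be avoided \cite{Zare2019}. One keeps \eqref{leader}, $\s(\z)\ge\zero$ and $\la\in P$, and adds
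\begin{equation}\label{SD}
\g^\top\y=\sum_{i,j}L_{ji}w_{ij}-\f^\top\la,\qquad 0\le w_{ij}\le\lambda_j,\qquad \lambda_j-M(1-x_i)\le w_{ij}\le Mx_i,
\end{equation}
where $i\in[n_l]$ and $j\in[m]$.

\begin{corollary}\label{cor:integer}
Assume \textbf{A1}, \textbf{A2} and $q=0$, and let $M\ge K^C$. With probability at least $1-1/K$, formulation \eqref{MILP} with $M^p=M^d=M$ preserves all bilevel-optimal solutions. If $X\subseteq\{0,1\}^{n_l}$, then so does the formulation based on \eqref{SD}.
\end{corollary}
\begin{proof}
Consider the event in the proof of Theorem~\ref{thm:approx}. Off $\Omega$, no bilevel-feasible point is removed. On $\Omega$, an optimal solution of \eqref{MILP} has the same leader decision as $\z^*$. All optimal responses to this decision have the same multipliers, so $\z^*$ is preserved.

For binary $\x$, the inequalities in \eqref{SD} say exactly that $w_{ij}=x_i\lambda_j$ and $\lambda_j\le M$. The equation then becomes $\la^\top\s(\z)=0$. Thus \eqref{SD} preserves every point that \eqref{MILP} preserves.
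\end{proof}

\section{Analysis of coupling constraints}\label{sec:coupling}

Step 3 of Lemma~\ref{lem:value} controls the cost of the new response, but not whether it satisfies coupling constraints. For continuous leader variables, a different argument is available. It needs less noise and gives an explicit rate. We replace \textbf{A1} and \textbf{A2} by the following assumption.
\begin{itemize}
\item[\textbf{A3.}] All variables are continuous, and $Z=\{\z:\vv H\x+\vv G\y\le\vv h\}$ lies in $[-R,R]^n$, where $R\ge1$. The entries of $\F$ and $\f$ are independent Gaussians with standard deviation $\sigma\le1$ and arbitrary means. All other data are fixed, and $\|\g\|_1=1$.
\end{itemize}
Known bounds on $\y$ can be added to the description of $Z$. Since the objectives are not perturbed, \textbf{A3} also allows $\dd=-\g$. Let $\mathcal V$ be the event that $\s(\z)\le M^p\one$ for all $\z\in Z$ with $\s(\z)\ge\zero$. It can be checked by solving $m$ linear programs. Let $v^*$ and $\tilde v$ be the optimal values of [\textbf{BLP}] and \eqref{MILP}.

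\begin{theorem}\label{thm:coupling}
Assume \textbf{A3} and $M^p,M^d\ge2$. For an absolute constant $C_1$ and every $\tau\in\mathbb R$,
\[
\Pr\big(\mathcal V,\ v^*\le\tau<\tilde v\big)\ \le\ \delta:=C_1\,\frac{m^{5/2}R\,M^p\log^{3/2}(M^pM^d)}{\sigma^2M^d}.
\]
\end{theorem}
\begin{proof}
Write $M=M^d$, and replace $Z$ by $Z\cap\{\cc^\top\z\le\tau\}$, which we may assume to be nonempty. Decompose each row as
\[
(\F_i,f_i)=(\F_i^0,f_i^0)+\xi_i(\g^\top,2R),
\]
where $\bxi\sim N(\zero,\varsigma^2\vv I)$ is independent of $(\F^0,\f^0)$ and $\varsigma=\sigma/\|(\g,2R)\|_2\ge\sigma/(3R)$. Condition on $(\F^0,\f^0)$. Then
\[
\s(\z)=(2R-\g^\top\y)\big(\bxi-\pi(\z)\big),\qquad\text{where}\quad \pi(\z)=\frac{\LL\x+\F^0\y-\f^0}{2R-\g^\top\y}.
\]
The denominator is at least $R$ on $Z$, so $\Pi=\pi(Z)$ is a polytope. Let $\kappa(\bxi)$ be the largest $\kappa$ for which there are $\p\in\Pi$ and $\bmu\ge\zero$ with
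\begin{equation}\label{kappa}
\p\le\bxi,\qquad \one^\top\bmu=1,\qquad \bmu^\top(\bxi-\p)=0,\qquad (\F^0)^\top\bmu+(\kappa+\bxi^\top\bmu)\g=\zero,
\end{equation}
and let $\kappa(\bxi)=-\infty$ if there are none. The last equation reads $\F^\top\bmu+\kappa\g=\zero$. Solutions with $\kappa>0$ thus correspond to bilevel-feasible points in $Z$ with multiplier $\bmu/\kappa$. The event in the theorem therefore implies $0<\kappa(\bxi)<1/M$. We construct a family of maps that increase $\kappa$ and do not decrease probability by much.

\emph{Step 1: the maps.} Let $\rho(\bxi)=\max_{\p\in\Pi}\min_i(\xi_i-p_i)$, so that $\kappa>0$ implies $\rho\ge0$. Since $\rho(\bxi+t\one)=\rho(\bxi)+t$, (G1) gives $\Pr(0\le\rho\le t)\le t\sqrt m/(2\varsigma)$. In particular, we may restrict attention to $\rho(\bxi)>0$.

For such $\bxi$, let $\p(\bxi)$ maximize $\sum_i\log(\xi_i-p_i)$ over $\Pi$. Put $\rr(\bxi)=\bxi-\p(\bxi)$ and $r_{\min}=\min_ir_i$. The decomposition $\bxi=\p+\rr$ is characterized by two conditions: $\rr>\zero$, and $\p$ minimizes the linear function $\p'\mapsto\sum_ip'_i/r_i$ over $\Pi$. In particular, $\sum_i(\xi_i-p'_i)/r_i\le m$ for all $\p'\in\Pi$. Hence $\rho\le m\,r_{\min}$, and
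\begin{equation}\label{shell}
\Pr(0<r_{\min}\le t)\le m^{3/2}t/(2\varsigma).
\end{equation}
For $0\le\theta<1$, define $T_\theta\bxi=\bxi-\theta\rr(\bxi)$. By the characterization, $T_\theta$ preserves $\p(\bxi)$ and multiplies $\rr(\bxi)$ by $1-\theta$. It is therefore injective. If $(\p,\bmu,\kappa)$ solves \eqref{kappa} at $\bxi$, then $\big((1-\theta)\p+\theta\p(\bxi),\ \bmu,\ \kappa+\theta\rr^\top\bmu\big)$ solves it at $T_\theta\bxi$. Thus
\begin{equation}\label{increase}
\kappa(T_\theta\bxi)\ge\kappa(\bxi)+\theta\,r_{\min}(\bxi).
\end{equation}

\emph{Step 2: change of volume.} We argue as in Kneser's lemma on parallel sets \cite{Kneser1951}. Consider those $\bxi$ for which $\p(\bxi)$ lies in the relative interior of a given face of $\Pi$, and let $V$ be the direction space of this face. The vector $(1/r_i)_i$ is orthogonal to $V$, so $\rr$ is the unique maximizer of $\sum_i\log r_i$ on $\rr+V$. Hence, on this set, $\rr(\bxi)$ depends only on the class of $\bxi$ modulo $V$. It follows that $T_\theta$ acts by a translation on each class and induces a homothety of ratio $1-\theta$ on $\mathbb R^m/V$. By Fubini's theorem, summation over the faces gives $\operatorname{vol}(T_\theta E)\ge(1-\theta)^m\operatorname{vol}(E)$ for every measurable $E\subseteq\{\rho>0\}$.

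\emph{Step 3: packing.} Let $b=\sqrt{2m\log M}$, $D=\sqrt m\,M^p/R$ and $\theta_0=\min\{1/(2m),\ \varsigma/(bD)\}$. We have $\|\bxi\|_2\le b\varsigma$ except with probability $2m/M$. On $\mathcal V$, we also have $\|\rr\|_\infty\le M^p/R$. For $t>0$, define
\[
E_t=\big\{\bxi:\ 0<\kappa<1/M,\ \ t<r_{\min}\le2t,\ \ \|\rr\|_2\le D,\ \ \|\bxi\|_2\le b\varsigma\big\}.
\]
For $\theta\le\theta_0$, the map $T_\theta$ moves points of $E_t$ by at most $\varsigma/b$. It therefore decreases the Gaussian density by a factor of at most $e^{3/2}$. As $(1-\theta)^m\ge1/2$, we obtain $\Pr(T_\theta E_t)\ge\Pr(E_t)/9$.

Let $\theta$ range over the multiples of $1/(tM)$ in $[0,\theta_0]$, of which there are at least $\theta_0tM$. The sets $T_\theta E_t$ are pairwise disjoint. Indeed, suppose that $T_\theta\bxi=T_{\theta'}\bxi'$ with $\theta>\theta'$. Then $\bxi'=T_{\theta''}\bxi$ for $\theta''=(\theta-\theta')/(1-\theta')\ge1/(tM)$. By \eqref{increase}, $\kappa(\bxi')>1/M$, a contradiction. All these sets lie in $\{0<r_{\min}\le2t\}$, so \eqref{shell} gives
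\[
\Pr(E_t)\le\frac{9m^{3/2}}{\varsigma\theta_0M}=O\Big(\frac{m^{5/2}R\,M^p\sqrt{\log M}}{\sigma^2M}\Big).
\]
The range $1/M<r_{\min}\le M^p$ is covered by $O(\log(M^pM))$ dyadic values of $t$. The remaining range is covered by \eqref{shell} with $t=1/M$, and the result follows.
\end{proof}

\begin{corollary}\label{cor:gap}
Under the conditions of Theorem~\ref{thm:coupling}, let $Z\neq\emptyset$, $W=\max_Z\cc^\top\z-\min_Z\cc^\top\z$ and $\varepsilon>0$. Then $\Pr(\mathcal V,\ \tilde v>v^*+\varepsilon W)\le(1+1/\varepsilon)\delta$.
\end{corollary}
\begin{proof}
Taking $\tau=\max_Z\cc^\top\z$ gives $\Pr(\mathcal V,\ v^*<\tilde v=\infty)\le\delta$. Integrating over $\tau$ shows that the expectation of $\tilde v-v^*$, restricted to $\mathcal V\cap\{\tilde v<\infty\}$, is at most $W\delta$. Now apply Markov's inequality.
\end{proof}

\begin{remark}
The dependence on $M^d$ in Theorem~\ref{thm:coupling} is optimal up to the logarithm. Let $Z=[-1,1]^2$ and $M^p=3$. Let the follower maximize $y$ subject to $Fy\le x+f$, where $F$ and $f$ have mean zero. If $|f|\le1$ and $0<F<1/M^d$, then $\mathcal V$ holds and [\textbf{BLP}] is feasible. However, the only multiplier is $1/F$, so \eqref{MILP} is infeasible. For $M^d\ge1/\sigma$, this has probability of order $1/(\sigma M^d)$.\hfill$\square$
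\end{remark}

\section{Global big-$M$ bounds}\label{sec:global}

We turn to \textbf{Q2}. The conditions in \cite{Kleinert2020} ask that $M^d$ bound every vertex of $P$, or some optimal dual solution for every feasible leader decision. Noise does not make either condition hold with a small bound.

\begin{theorem}\label{thm:global}
For every sufficiently large $k$, there is an instance satisfying \textbf{A1} and \textbf{A2}, with $m=n_l=q=2k+1$, $n_f=k+1$, $R=2$ and $\sigma=k^{-3}$, that has the following property. With probability at least $1/2$, the polyhedron $P$ has a vertex $\la$ with $\|\la\|_\infty\ge e^{k/10}$ which is the unique optimal dual solution for some $\x\in X$.
\end{theorem}
\begin{proof}
Take $X=[-2,2]^m$, $\LL=\vv I$, $\mathbb E\f=\zero$, $\mathbb E\cc=\zero$ and $\mathbb E\g=\vv e_{k+1}$. The matrix $\mathbb E\F$ has two copies of the row $\vv e_j^\top$ for each $j\in[k]$, and one further row $-(\vv e_1+\dots+\vv e_k)^\top$, numbered $0$. Let $\F'$ consist of the first $k$ columns of $\F$, let $\bxi$ be its last column, and write $\g=(\g',g_{k+1})$. With probability $1-o(1)$, every entry is within $k^{-2}$ of its mean. Condition on such $\F'$, $\g$ and $\f$.

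Consider the $2^k$ sets $J$ that consist of row $0$ and one row from each pair. The rows $J\setminus\{0\}$ of $\F'$ form a matrix whose entries are within $k^{-2}$ of the identity. Hence there are unique vectors $\bmu_J$ and $\w_J$, supported on $J$, with
\[
(\F')^\top\bmu_J=\zero,\quad \mu_{J,0}=1,\qquad (\F')^\top\w_J=-\g',\quad w_{J,0}=0.
\]
The entries of $\bmu_J$ on $J$ are $1+O(1/k)$, and $\|\w_J\|_\infty=O(k^{-2})$.

Each variable $U_J=\bxi^\top\bmu_J/(\sigma\|\bmu_J\|_2)$ is a standard Gaussian. Put $\varepsilon=e^{-k/10}$, and let $N$ count the sets $J$ with $-\varepsilon<U_J<0$. Each set is counted with probability $p=(1+o(1))\varepsilon/\sqrt{2\pi}$. If two sets differ in at least $k/4$ pairs, the correlation of their variables lies in $[0,3/4+o(1)]$. Bounding the joint density shows that both are counted with probability at most $(4/\sqrt7+o(1))p^2$. By Hoeffding's inequality, the other pairs of sets form a fraction at most $e^{-k/8}$ of all pairs. Therefore,
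\[
\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\Big(\frac4{\sqrt7}+o(1)+\frac{e^{-k/8}}p\Big)^{-1}=\frac{\sqrt7}4-o(1).
\]

Thus, with probability at least $1/2$, some $J$ is counted and all entries are within $k^{-2}$ of their means. For this $J$, let
\[
\la=t\bmu_J+\w_J,\qquad t=-\frac{g_{k+1}+\bxi^\top\w_J}{\bxi^\top\bmu_J}\ge e^{k/10}.
\]
Then $\la$ is positive on $J$, $\F^\top\la=-\g$ and $\lambda_0=t$. The rows $J$ of $\F$ are linearly independent, since any dependence is a multiple of $\bmu_J$ and $\bxi^\top\bmu_J\ne0$. Hence $\la$ is a vertex of $P$.

Finally, set $x_i=f_i$ for $i\in J$ and $x_i=f_i-1$ otherwise. Then $\x\in X$, and the response $\y=\zero$ is feasible with active set $J$. It is therefore optimal, and $\la$ is its only multiplier.
\end{proof}

For these instances, Theorem~\ref{thm:exact} shows that $M^p=M^d=\exp(k^{o(1)})$ is bilevel correct with probability $1-o(1)$. If the leader variables are made integer, a polynomial value is bilevel correct, although $P$ keeps its exponentially large vertices.

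\section{Conclusion}\label{sec:conclusion}

We have shown that big-$M$ bounds can be justified without being verified. For a slightly perturbed BLP without coupling constraints, a bound that depends only on the dimensions, the scale of the data, the noise level and the desired confidence preserves the exact optimum. This bound is polynomial when the leader has a fixed number of continuous variables, and subexponential in general. It may remove many bilevel-feasible points, and by Theorem~\ref{thm:global} this cannot be avoided.

The guarantees concern the perturbed instance, and they do not make the MILP easy to solve. The exponents in Section~\ref{sec:kkt} are far too large for numerical use. The noise also does not preserve sparsity or equality constraints in the follower's problem. Two questions remain open. We do not know whether $\gamma(q)$ in Theorem~\ref{thm:exact} can be replaced by a constant. For problems with coupling constraints, we have proved guarantees for threshold queries and approximate values, but not for exact optimal solutions.

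\begin{thebibliography}{99}\small

\bibitem{Beck2023} Y.~Beck, D.~Bienstock, M.~Schmidt, J.~Th\"urauf. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. \emph{J. Optim. Theory Appl.} 198, 2023.

\bibitem{Beier2006} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{Blum2002} A.~Blum, J.~Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. \emph{Proc. SODA}, 2002.

\bibitem{Buchheim2023} C.~Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. \emph{Oper. Res. Lett.} 51, 2023.

\bibitem{Dunagan2011} J.~Dunagan, D.~A. Spielman, S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. \emph{Math. Program.} 126, 2011.

\bibitem{Fortuny1981} J.~Fortuny-Amat, B.~McCarl. A representation and economic interpretation of a two-level programming problem. \emph{J. Oper. Res. Soc.} 32, 1981.

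\bibitem{Jiang2026} X.~Jiang, C.~He, M.~Hong, S.~Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

\bibitem{Ketkov2026} S.~S. Ketkov, O.~A. Prokopyev. On big-$M$ reformulations of bilevel linear programs: Hardness of a posteriori verification. arXiv preprint, March 2026.

\bibitem{Kleinert2021} T.~Kleinert, M.~Labb\'e, I.~Ljubi\'c, M.~Schmidt. A survey on mixed-integer programming techniques in bilevel optimization. \emph{EURO J. Comput. Optim.} 9, 2021.

\bibitem{Kleinert2020} T.~Kleinert, M.~Labb\'e, F.~Plein, M.~Schmidt. There's no free lunch: On the hardness of choosing a correct big-$M$ in bilevel optimization. \emph{Oper. Res.} 68, 2020.

\bibitem{Kleinert2023} T.~Kleinert, M.~Schmidt. Why there is no need to use a big-$M$ in linear bilevel optimization: A computational study of two ready-to-use approaches. \emph{Comput. Manag. Sci.} 20, 2023.

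\bibitem{Kneser1951} M.~Kneser. \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5, 1951.

\bibitem{Loridan1996} P.~Loridan, J.~Morgan. Weak via strong Stackelberg problem: New results. \emph{J. Global Optim.} 8, 1996.

\bibitem{Mulmuley1987} K.~Mulmuley, U.~V. Vazirani, V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{Pineda2019} S.~Pineda, J.~M. Morales. Solving linear bilevel problems using big-$M$s: Not all that glitters is gold. \emph{IEEE Trans. Power Syst.} 34, 2019.

\bibitem{Spielman2003} D.~A. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. \emph{Math. Program.} 97, 2003.

\bibitem{Spielman2004} D.~A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.

\bibitem{Still2002} G.~Still. Linear bilevel problems: Genericity results and an efficient method for computing local minima. \emph{Math. Methods Oper. Res.} 55, 2002.

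\bibitem{Zare2019} M.~H. Zare, J.~S. Borrero, B.~Zeng, O.~A. Prokopyev. A note on linearized reformulations for a class of bilevel linear integer problems. \emph{Ann. Oper. Res.} 272, 2019.

\end{thebibliography}
\end{document}
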